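# Composing Whitening with Orthogonalization: Scale-Invariant Rules Without a Gaussian Noise Floor Are Steepest Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Many recent optimizers pass the gradient momentum through a normalizing map, often built from orthogonalization and a whitening step. We determine which such maps converge under nondegenerate Gaussian gradient noise as the step size shrinks, with batch size and momentum fixed. For bounded, odd, scale-invariant maps there is a dichotomy. If the map is almost everywhere steepest descent for some norm, it has no noise floor on any smooth objective bounded below. Every other such map has a noise floor on some convex quadratic with Gaussian noise.

In particular, for fixed invertible linear maps $\mathcal P,\mathcal Q$, the update $\mathcal Q\,\mathrm{polar}(\mathcal PG)$ is free of such floors exactly when $\mathcal Q$ is a positive multiple of $\mathcal P^\top$. Pro-KLShampoo whitens before orthogonalizing and not after. With exact polar factors and exact KL statistics, it has a floor for some noise arbitrarily close to its own spike-and-flat Kronecker model. One extra multiplication removes the floor for the momentum-free method with bounded preconditioner spectra.

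## 1 Introduction

Sign descent, normalized gradient descent and Muon (Jordan et al., 2024) discard the size of the gradient and keep a direction. Each is steepest descent for a norm, and choosing a norm has become a standard way to design optimizers (Bernstein and Newhouse, 2024; Pethick et al., 2025). A growing family of methods leaves this framework by rescaling or whitening around the orthogonalization (Vyas et al., 2025; Chang et al., 2026), and Shumaylov et al. (2026) argue that the framework is dispensable.

Pro-KLShampoo (Sun and Wei, 2026) makes a precise case for such compositions. Orthogonalizing a left-whitened gradient reproduces the formula of KL-Shampoo (Lin et al., 2025), with one sample in place of an expectation. However, the accompanying convergence bound has a noise floor, which Sun and Wei attribute to the nonlinearity of orthogonalization.

Skewed noise is known to bias normalized methods (Karimireddy et al., 2019). Gaussian noise, the usual model for minibatch averages, has no skew. We show that it still produces a floor for every scale-invariant rule outside the steepest-descent class. Our contributions:

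1. We characterize the bounded, odd, scale-invariant maps of the momentum that never have a Gaussian noise floor: they are the steepest-descent rules (Theorem 1). No continuity is assumed, and any fixed momentum is allowed.

2. We classify all floor-free compositions of orthogonalization with fixed invertible linear maps. For square layers and positive-definite Kronecker maps, the classification persists when the maps are chosen from the KL factors of the noise (Theorem 2).

3. We show that Pro-KLShampoo with exact statistics can have a floor when its spike-and-flat restriction loses nothing at the minimum, on a problem where exact Muon has none (Theorem 3). We then prove a floor-free bound for a repaired, momentum-free update (Theorem 4).

## 2 Background

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. An objective is *smooth* if it is bounded below and has a Lipschitz gradient. Constants $c,C>0$ may depend on the problem, including its dimension, but never on the step size or on time.

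### 2.1 KL-Shampoo and Pro-KLShampoo

For a random gradient $G\in\mathbb R^{m\times n}$, KL-Shampoo fits $L\otimes R$, with $L,R\succ0$, by minimizing
$$\mathcal J(L,R)=n\log\det L+m\log\det R+\mathbb E\,|L^{-1/2}GR^{-1/2}|^2 .\tag{1}$$
We call a minimizing product a *KL optimum*. The *restricted* problem requires $R$ to be spike-and-flat:
$$\hat R=USU^\top+\mu_\perp P_\perp,\qquad U\in\mathbb R^{n\times r},\quad U^\top U=I_r,\quad P_\perp=I-UU^\top .$$
Let $\mathrm{polar}(X)=X(X^\top X)^{\dagger/2}$. For $m\le n$, given a gradient or momentum $\hat M$, Pro-KLShampoo updates
$$W\leftarrow W-\eta\left[\alpha L^{-1/2}\hat MUS^{-1/2}U^\top+\mathrm{polar}(L^{-1/2}\hat MP_\perp)\right].\tag{2}$$
We say it uses *exact statistics* if its state is a measurably chosen global minimizer of the restricted problem for the gradient distribution at the current iterate. This is the target that its moving averages are designed to estimate.

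### 2.2 Scale-invariant rules and noise floors

A **rule** is a bounded Borel map $F:\mathbb R^d\to\mathbb R^d$ with $F(cx)=\mathrm{sign}(c)F(x)$ for all $c\in\mathbb R$. It is a **steepest-descent rule** if $F=\nabla N$ almost everywhere for some norm $N$. In that case $F(x)$ maximizes $\langle x,\cdot\rangle$ over the dual unit ball, for almost every $x$. Exact Muon corresponds to $N=\|\cdot\|_*$.

Fix $\beta,\nu\in[0,1)$ and let $\xi_t\sim\mathcal N(0,\Sigma)$ be independent, with $\Sigma\succ0$. Starting from $M_0=0$, we study
$$\begin{aligned}G_t&=\nabla f(w_t)+\xi_t, &\hat M_t&=\nu M_t+(1-\nu)G_t,\\ M_{t+1}&=\beta M_t+(1-\beta)G_t, & w_{t+1}&=w_t-\eta F(\hat M_t).\end{aligned}\tag{3}$$
The choices $\nu=0$, $\nu=\beta$ and $\nu=\beta^2$ give no momentum, heavy-ball momentum and Nesterov momentum. Put $\mathcal F_t=\sigma(\xi_0,\dots,\xi_{t-1})$.

The **noise floor** of a method on a problem is
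$$\liminf_{\eta\to0}\ \inf_{T\ge1}\ \frac1T\sum_{t<T}\mathbb E|\nabla f(w_t)| .$$
A positive floor therefore cannot be removed by matching a small step size to the horizon.

## 3 Gaussian Noise Forces Steepest Descent

**Mean response.** Let $K_\Sigma$ be the Jacobian at $g=0$ of the smooth map $g\mapsto\mathbb EF(g+\xi)$, where $\xi\sim\mathcal N(0,\Sigma)$. When noise dominates, the rule acts on average as the preconditioner $K_\Sigma$. Scale invariance gives $K_{\sigma^2\Sigma}=K_\Sigma/\sigma$.

**Gaussian noise detects the Jacobian at a single point.** One might expect Gaussian averaging to hide local defects of $F$. However, $DF(\gamma z)=DF(z)/|\gamma|$, and $\mathbb E|\gamma|^{-1}$ diverges for a standard normal $\gamma$. Noise concentrated near the line through $z$ therefore isolates $DF(z)$.

**Claim 1 (Localization).** *Let $F$ be a rule, $\Gamma\succ0$, and $\Sigma_{z,\delta}=zz^\top+\delta^2\Gamma$. Then*
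$$\boxed{\ \lim_{\delta\to0}\frac{K_{\Sigma_{z,\delta}}}{\log(1/\delta)}=\sqrt{\frac2\pi}\;DF(z).\ }\tag{4}$$
*The limit holds at every $z$ where $F$ is differentiable. For every rule, it also holds in the sense of distributions in $z$.*

**Claim 2 (A negative response creates a floor).** *If $\langle v,K_\Sigma v\rangle<0$, then (3) has a positive floor on $f(w)=\frac12\langle v,w\rangle^2$, for all $\beta,\nu$ and every non-optimal starting point.*

The proofs are in Appendices B and C.

### 3.1 The floor-free rules

**Theorem 1 (Characterization).** *Fix $\beta,\nu\in[0,1)$. For a rule $F$, the following are equivalent.*

- *(a) $F$ is a steepest-descent rule.*
- *(b) $\langle g,\mathbb EF(g+\xi)\rangle>0$ for every $g\ne0$ and every $\Sigma\succ0$.*
- *(c) Method (3) has zero floor for every smooth $f$, every $\Sigma\succ0$ and every $w_0$.*

*When these hold, $\eta=T^{-1/2}$ gives $\frac1T\sum_{t<T}\mathbb E|\nabla f(w_t)|=O(T^{-1/4}\sqrt{\log T})$. When they fail, there are $v\neq0$ and $\Sigma\succ0$ for which the floor on $\frac12\langle v,w\rangle^2$ is positive from every non-optimal starting point.*

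The new direction is necessity. Avoiding floors forces every response to be nonnegative, and (4) then makes $F$ a monotone map. A monotone scale-invariant map must maximize $\langle x,\cdot\rangle$ over its own range, and that range defines the norm. Appendix D gives the proof, and Appendix H gives a non-convergence statement for strongly convex quadratics.

The theorem also separates exact orthogonalization from finitely many Newton–Schulz steps.

**Corollary 1.** *Let $\min(m,n)\ge3$, and let $F(G)$ apply a nonlinear odd polynomial to the singular values of $G/|G|$. Then $F$ has a positive floor on some convex quadratic with Gaussian noise.*

### 3.2 Composing whitening with orthogonalization

**Theorem 2 (Compositions).**

*(i) Let $\mathcal P,\mathcal Q$ be invertible linear maps on $\mathbb R^{m\times n}$. The rule $\mathcal Q\,\mathrm{polar}(\mathcal PG)$ satisfies the conditions of Theorem 1 if and only if $\mathcal Q=c\,\mathcal P^\top$ for some $c>0$.*

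*(ii) Let $m=n\ge2$, and let $A,B,A',B',L,R$ be positive definite. Suppose $A'\otimes B'$ is not proportional to $A\otimes B$. Then the rule $A'\,\mathrm{polar}(AGB)\,B'$ has $\langle V,K_\Sigma V\rangle<0$ for some $V$ and some Gaussian noise whose unique KL optimum is $L\otimes R$. In particular, it has a positive floor.*

Part (i) covers all fixed invertible row, column, entrywise and Kronecker scalings. The surviving form $\mathcal P^\top\mathrm{polar}(\mathcal PG)$ is spectral descent in whitened coordinates, as in Mousse (Zhang et al., 2026).

In part (ii) the factors $L,R$ are prescribed. Choosing the four matrices as functions of the noise's KL factors thus creates no further floor-free compositions. The proof is in Appendix E.

### 3.3 The noise floor of Pro-KLShampoo

Update (2) has a linear term, and its state moves with the iterate. Neither feature removes the floor.

**Theorem 3 (A floor near the spike-and-flat model).** *Let $2\le m\le n$, $1\le r\le n-2$ and $0<\varepsilon<1$. There are a matrix $V\ne0$ and Gaussian noise with covariance $\Sigma\succ0$ such that:*

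- *(i) the noise has a unique KL optimum $L_0\otimes R_0$, and $R_0$ has $r$ spikes and an exactly flat tail;*
- *(ii) $(1-\varepsilon)L_0\otimes R_0\preceq\Sigma\preceq(1+\varepsilon)L_0\otimes R_0$;*
- *(iii) on $f(W)=\frac12\langle V,W\rangle^2$, update (2) has a positive floor from every non-optimal starting point, for all $\alpha\ge0$ and $\beta,\nu\in[0,1)$. This holds with the state frozen at $L_0\otimes R_0$, and also with exact statistics.*

*If $n-r=m$, then (i) and (iii) can instead be achieved for any prescribed $L_0\succ0$ that is not a multiple of the identity.*

In the first construction, $L_0$ is ill conditioned and the whitened noise has independent entries except for one weakly correlated pair (Appendix F).

Both ingredients of Pro-KLShampoo succeed separately on this problem. Exact Muon has zero floor by Theorem 1. KL-Shampoo with the same frozen factors reduces, in the variable $\langle V,W\rangle$, to scalar momentum SGD on a convex parabola.

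### 3.4 Convergence analysis

Theorem 2 suggests applying the whitening matrix again after the polar factor:
$$\boxed{\ W_{t+1}=W_t-\eta\left[\alpha L_t^{-1/2}G_tU_tS_t^{-1/2}U_t^\top+L_t^{-1/2}\,\mathrm{polar}(L_t^{-1/2}G_tP_{\perp,t})\right].\ }\tag{5}$$
The resulting guarantee does not require accurate statistics.

**Theorem 4 (Convergence of the repaired update).** *Let $f$ be smooth, let $\alpha>0$, and let the noise be as in (3). Suppose the state at step $t$ is $\mathcal F_t$-measurable and the eigenvalues of $L_t,S_t$ lie in a fixed compact subset of $(0,\infty)$. Then (5) with $\eta=T^{-1/2}$ satisfies*
$$\frac1T\sum_{t<T}\mathbb E|\nabla f(W_t)|=O(T^{-1/4}).$$

This covers moving-average estimates clipped from both sides, with any subspace tracker. The proof is in Appendix G.

## 4 A Worked Example

The failure already occurs at moderate parameter values. Take a $2\times2$ complement block whose whitened noise is proportional to
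$$X=\begin{pmatrix}y_1+z_1&-y_2+z_2\\ y_2+z_2&y_1-z_1\end{pmatrix},\qquad y\sim\mathcal N(0,12^2I_2),\quad z\sim\mathcal N(0,5^2I_2),$$
with $y,z$ independent. Its covariance has condition number $5.76$, and its KL factors are scalar by Lemma 3 below.

The singular values of $X$ are $|y|+|z|$ and $\big||y|-|z|\big|$. Thus $\mathrm{polar}(X)$ normalizes the longer of $y,z$ and discards the other. By symmetry and Gaussian integration by parts, the response is a scalar on each of the two planes:
$$j_y=\frac{\mathbb E[\,|y|;\,|y|>|z|\,]}{2\cdot12^2}=\sqrt{\frac\pi8}\,\frac{1-(5/13)^3}{12},\qquad j_z=\sqrt{\frac\pi8}\,\frac{1-(12/13)^3}{5}.$$
Put $q=(j_y-j_z)/(j_y+j_z)\approx0.296$. For $L_0^{-1/2}=\mathrm{Diag}(\lambda,1)$ and $V=\mathrm{Diag}(1,x)$, the quantity $\langle V,K_\Sigma V\rangle$ is a positive multiple of
$$\lambda+(1+\lambda)qx+x^2 .$$
At $\lambda=50$ and $x=-7.5$ this is about $-7$. So a left factor with condition number $2500$ makes the mean update point uphill near the minimum.

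## 5 Conclusion

Among bounded, odd, scale-invariant maps of a fixed momentum, convergence under all Gaussian noises is equivalent to steepest descent for a norm. A fixed whitening map therefore composes safely with orthogonalization only when its transpose is applied afterwards. The algebraic identity behind Pro-KLShampoo does not supply this property, and update (5) does.

**Limitations.**

- The negative results are worst-case statements, and we report no training experiments. The floors may be very small, particularly in Corollary 1.
- Batch size and momentum are fixed. Growing the batch or sending momentum to one is a separate way to suppress noise (Cutkosky and Mehta, 2020).
- Theorem 1 does not classify optimizers with additional state, such as Adam.
- Theorem 3 treats frozen and exact statistics, not finite-window moving averages.

## References

- J. Bernstein and L. Newhouse. Old optimizer, new norm: an anthology. arXiv:2409.20325, 2024.
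- J. Bernstein, J. Zhao, K. Azizzadenesheli and A. Anandkumar. signSGD with majority vote is communication efficient and fault tolerant. ICLR, 2019.
- D. Chang et al. MuonEq: balancing before orthogonalization with lightweight equilibration. arXiv:2603.28254, 2026.
- L. Chen, B. Liu, K. Liang and Q. Liu. Lion secretly solves constrained optimization: as Lyapunov predicts. ICLR, 2024.
- X. Chen, B. Li, L. Wang and P. Lu. When and how does Muon precondition? The role of structured gradient noise. arXiv:2610.31728, 2026.
- A. Cutkosky and H. Mehta. Momentum improves normalized SGD. ICML, 2020.
- D. Jakovetić et al. Nonlinear gradient mappings and stochastic optimization: a general framework with applications to heavy-tail noise. *SIAM J. Optim.*, 2023.
- K. Jordan et al. Muon: an optimizer for hidden layers in neural networks. 2024.
- S. P. Karimireddy, Q. Rebjock, S. Stich and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.
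- H. Kushner and G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.
- R.-C. Li. Relative perturbation bounds for the unitary polar factor. *BIT*, 1997.
- W. Lin et al. Understanding and improving Shampoo and SOAP via Kullback–Leibler minimization. 2025.
- R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18, 1990.
- T. Pethick et al. Training deep learning models with norm-constrained LMOs. ICML, 2025.
- B. Polyak and Ya. Tsypkin. Pseudogradient adaptation and training algorithms. *Autom. Remote Control*, 1973.
- B. Sengupta, J. Wang and L. M. Brunswic. Equal steps, unequal curvature: where Muon's update goes wrong. arXiv:2611.24644, 2026.
- Z. Shumaylov et al. Muon is not that special: random or inverted spectra work just as well. arXiv:2605.11181, 2026.
- R. Sun and E. Wei. Pro-KLShampoo: projected KL-Shampoo with whitening recovered by orthogonalization. arXiv:2605.06316, 2026.
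- N. Vyas et al. Improving SOAP using iterative whitening and Muon. 2025.
- Zhang et al. Mousse. Preprint, 2026.

## A Related work

**Nonlinear updates under symmetric noise.** Condition (b) is the pseudogradient condition of Polyak and Tsypkin (1973). Floor-free convergence under symmetric noise is known for sign, normalization and clipping maps (Bernstein et al., 2019; Jakovetić et al., 2023). Chen et al. (2024) analyze momentum methods whose update is the gradient of a convex function. The sufficiency half of Theorem 1 follows these ideas. We know of no earlier converse.

**Orthogonalization and whitening.** Chen et al. (2026) study Muon through its Gaussian mean response. The form $\mathcal P^\top\mathrm{polar}(\mathcal PG)$ appears in Zhang et al. (2026) and Sengupta et al. (2026). Our contribution is its uniqueness. Shumaylov et al. (2026) give convergence conditions for spectral updates that are not steepest descent. Theorem 1 identifies the worst-case guarantee that a scale-invariant rule loses by leaving that class.

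**Tools.** Appendix C uses the perturbed test function method (Kushner and Yin, 2003). Stability of the polar factor under multiplicative perturbations is due to Li (1997), and we rederive the version needed here.

## B Proof of Claim 1 (localization)

Let $\gamma\sim\mathcal N(0,1)$ and $\zeta\sim\mathcal N(0,\Gamma)$ be independent, and put $F_\epsilon(x)=\mathbb EF(x+\epsilon\zeta)$. Then
$$DF_\epsilon(x)=\epsilon^{-1}\,\mathbb E\big[(F(x+\epsilon\zeta)-F(x))\zeta^\top\big]\Gamma^{-1},\qquad |DF_\epsilon|\le C/\epsilon .\tag{6}$$
The vector $\gamma z+\delta\zeta$ has covariance $\Sigma_{z,\delta}$. Scale invariance gives
$$\mathbb EF(g+\gamma z+\delta\zeta)=\mathbb E\big[\mathrm{sign}(\gamma)F_{\delta/|\gamma|}(z+g/\gamma)\big].$$
The derivative of the integrand in $g$ is bounded by $C/\delta$, so
$$K_{\Sigma_{z,\delta}}=\mathbb E\big[|\gamma|^{-1}DF_{\delta/|\gamma|}(z)\big].\tag{7}$$

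Suppose $|k(\epsilon)|\le C/\epsilon$ and $k(\epsilon)\to k_0$ as $\epsilon\to0$. We claim that
$$\frac{\mathbb E[|\gamma|^{-1}k(\delta/|\gamma|)]}{\log(1/\delta)}\to\sqrt{2/\pi}\;k_0 .\tag{8}$$
Fix $\epsilon_0>0$. The event $|\gamma|\le\delta/\epsilon_0$ contributes at most $C/\epsilon_0$ to the numerator. On its complement the argument of $k$ is below $\epsilon_0$, and
$$\mathbb E\big[|\gamma|^{-1};\,|\gamma|>\delta/\epsilon_0\big]=\sqrt{2/\pi}\,\log(1/\delta)+O_{\epsilon_0}(1).$$
Letting $\delta\to0$ and then $\epsilon_0\to0$ proves (8).

If $F$ is differentiable at $z$, boundedness gives $|F(z+x)-F(z)|\le C|x|$. Dominated convergence in (6) yields $DF_\epsilon(z)\to DF(z)$, and (7)–(8) give (4).

For a general rule and $\psi\in C_c^\infty$, integrate (7) against $\psi$ and apply (8) to
$$k(\epsilon)=\int\psi\,DF_\epsilon=-\int F_\epsilon\nabla\psi^\top\ \longrightarrow\ -\int F\,\nabla\psi^\top .\qquad\blacksquare$$

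## C Proof of Claim 2 (negative response)

Let $g_t=\nabla f(w_t)$. Define the noise part of the momentum by
$$Z_0=0,\qquad Z_{t+1}=\beta Z_t+(1-\beta)\xi_t,\qquad \hat Z_t=\nu Z_t+(1-\nu)\xi_t .$$
Each moment of $Z_t$ and $\hat Z_t$ is bounded uniformly in $t$. Unrolling (3) gives
$$\hat M_t=g_t+\Delta_t+\hat Z_t,\qquad \Delta_t=-\nu\Big(\beta^tg_0+\sum_{k<t}\beta^{t-1-k}(g_{k+1}-g_k)\Big).\tag{9}$$

For $f=\frac12\langle v,w\rangle^2$ we have $g_t=s_tv$, where $s_t=\langle v,w_t\rangle$. Put $\phi=\langle v,F\rangle$, and write $\|\cdot\|_p$ for $L^p$ norms. Claim 2 is the case $e_t=0$ of the next lemma. The perturbation is needed in Appendix F.

**Lemma 1 (Repulsion).** *Suppose $\langle v,K_\Sigma v\rangle<0$, $s_0\ne0$, and*
$$s_{t+1}=s_t-\eta\big(\phi(\hat M_t)+e_t\big),$$
*where $e_t$ is $\mathcal F_{t+1}$-measurable. Assume that, uniformly in $t$ and in small $\eta$, we have $\|e_t\|_8\le C$, and $|e_t|\le C_0s_t^2$ almost surely on $\{|s_t|\le a_0\}$ for some $a_0>0$. Then for every sufficiently small $a>0$,*
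$$\lim_{\eta\to0}\ \sup_{T\ge1}\ \frac1T\sum_{t<T}\mathbb P(|s_t|\le a/2)=0 .$$
*In particular, the floor is at least $a|v|/2$.*

*Proof.* Let $t_0=O(\log(1/\eta))$ be the least positive integer with $\beta^{t_0}\le\eta$. Since $\|s_{t+1}-s_t\|_8\le C\eta$, equation (9) gives $\|\Delta_t\|_8\le C\eta$ for $t\ge t_0$.

**Step 1: averaging out the momentum.** The function $\bar\phi(y)=\mathbb E\phi(y+(1-\nu)\xi)$ has bounded derivatives of every order. Let $Z_\infty$ have the stationary law of $Z_t$, and set
$$h(s)=\mathbb E\bar\phi(sv+\nu Z_\infty)=\mathbb E\phi(sv+\sigma\xi),$$
where $\sigma>0$ depends only on $\beta,\nu$. Then $h(0)=0$ and $h'(0)=\langle v,K_\Sigma v\rangle/\sigma<0$. Define
$$u(s,z)=\sum_{k\ge0}\Big(\mathbb E\bar\phi\big(sv+\nu(\beta^kz+Z_k)\big)-h(s)\Big).$$
For an independent copy $Z_\infty'$, the vector $\beta^kZ_\infty'+Z_k$ has the law of $Z_\infty$. So the $k$-th term and its $s$-derivative are bounded by $C\beta^k(1+|z|)$. Hence $u$ is continuous, $|u|+|\partial_su|\le C(1+|z|)$, and
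$$u(s,z)-\mathbb Eu(s,\beta z+(1-\beta)\xi)=\bar\phi(sv+\nu z)-h(s).$$

Put
$$x_t=s_t-\eta u(s_t,Z_t),\qquad Y_t=\phi(\hat M_t)+u(s_t,Z_{t+1}),\qquad \epsilon_t=Y_t-\mathbb E[Y_t\mid\mathcal F_t].$$
The identity for $u$ gives
$$x_{t+1}=x_t-\eta(B_t+\epsilon_t),\qquad B_t=h(x_t)+e_t+\rho_t,$$
where
$$\begin{aligned}\rho_t={}&h(s_t)-h(x_t)+\bar\phi(s_tv+\Delta_t+\nu Z_t)-\bar\phi(s_tv+\nu Z_t)\\&+u(s_{t+1},Z_{t+1})-u(s_t,Z_{t+1}).\end{aligned}$$
For $t\ge t_0$, Hölder's inequality yields $\|\rho_t\|_4\le C\eta$ and $\|B_t+\epsilon_t\|_4\le C$.

**Step 2: a test function.** Take $a\le\min(a_0/4,|s_0|/3)$ so small that, for some $b>0$,
$$-xh(x)-C_0|x|^3\ge bx^2\qquad\text{for }|x|\le2a .$$
Suppose $|x_t|\le2a$. If $|s_t-x_t|\le2a$, then $|e_t|\le C_0x_t^2+6aC_0|s_t-x_t|$. Otherwise $|e_t|\le|e_t|\,|s_t-x_t|/(2a)$. Thus, on $\{|x_t|\le 2a\}$,
$$|e_t+\rho_t|\le C_0x_t^2+\varrho_t$$
for some $\varrho_t\ge0$ with $\|\varrho_t\|_4\le C\eta$.

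Let $\omega:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ on $[-a,a]$, and supported in $[-2a,2a]$. Set $\chi(x)=\int_0^x2y\,\omega(y)^2dy$. This function has bounded derivatives, equals its maximum for $|x|\ge2a$, and satisfies $\chi''\ge2\omega^2-C|x|\omega$.

Write $\omega_t=\omega(x_t)$ and $y_t=|x_t|\omega_t$. The preceding bounds give
$$-\chi'(x_t)B_t\ge2by_t^2-2y_t\varrho_t,\qquad \omega_t|B_t|\le Cy_t+\varrho_t .$$
Apply Taylor's theorem, using $\mathbb E[\chi'(x_t)\epsilon_t]=0$ and $(B+\epsilon)^2\ge\epsilon^2/2-B^2$:
$$\begin{aligned}\frac{\mathbb E[\chi(x_{t+1})-\chi(x_t)]}{\eta}\ge\mathbb E\Big[&2by_t^2-2y_t\varrho_t+\frac\eta2\omega_t^2\epsilon_t^2\\&-\eta(Cy_t+\varrho_t)^2-C\eta y_t(B_t+\epsilon_t)^2\Big]-C\eta^2 .\end{aligned}$$
For small $\eta$, Young's inequality bounds the total size of the three negative terms in the bracket by
$$2by_t^2+C\varrho_t^2+C\eta^2(B_t+\epsilon_t)^4 .$$
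Therefore
$$\mathbb E[\chi(x_{t+1})-\chi(x_t)]\ge\frac{\eta^2}2\mathbb E[\omega_t^2\epsilon_t^2]-C\eta^3\qquad(t\ge t_0).\tag{10}$$

**Step 3: telescoping.** For $t\le t_0$, both $\|s_t-s_0\|_8$ and $\|x_t-s_0\|_8$ are $O(\eta\log(1/\eta))$. By Markov's inequality, the events $|s_t|\le2a$ and $|x_t|\le2a$ then have probability at most $C\eta^3$. In particular, $\mathbb E\chi(x_{t_0})\ge\max\chi-C\eta^3$. Summing (10) gives, for every $T$,
$$\sum_{t_0\le t<T}\mathbb E[\omega_t^2\epsilon_t^2]\le C\eta T .\tag{11}$$

**Step 4: the variance is positive.** We have $\mathbb E[\epsilon_t^2\mid\mathcal F_t]=\mathcal V(s_t,\Delta_t,Z_t)$, where
$$\mathcal V(s,\Delta,z)=\mathrm{Var}_\xi\big[\phi(sv+\Delta+\nu z+(1-\nu)\xi)+u(s,\beta z+(1-\beta)\xi)\big].$$
Taking the argument of $\phi$ as the integration variable shows, by dominated convergence, that $\mathcal V$ is continuous.

If $\mathcal V$ vanished at some point, $\phi$ would agree almost everywhere with a continuous function. That function would be invariant under positive scaling, hence constant, which contradicts $h'(0)<0$. So for each $\Lambda$ we have $\mathcal V\ge c_\Lambda>0$ on
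$$\{|s|\le a/2,\ |\Delta|\le1,\ |z|\le\Lambda\}.$$
For small $\eta$, we have $\omega_t=1$ whenever $(s_t,\Delta_t,Z_t)$ lies in this set. By (11) and Markov's inequality,
$$\frac1T\sum_{t<T}\mathbb P(|s_t|\le a/2)\le\frac{C\eta}{c_\Lambda}+C\eta+\frac C\Lambda .$$
Let $\eta\to0$ and then $\Lambda\to\infty$. $\blacksquare$

## D Proof of Theorem 1 (characterization)

Put $\mathrm{hub}(x)=\min(x,x^2)$ for $x\ge0$. Note that $x\le\mathrm{hub}(x)+\sqrt{\mathrm{hub}(x)}$.

**Lemma 2 (Smoothed seminorms).** *For a seminorm $N$, the function $\Psi(g)=\mathbb EN(g+\xi)-\mathbb EN(\xi)$ is infinitely differentiable, convex and even. If $N(v)>0$, then $\partial_v^2\Psi>0$ everywhere. If $N$ is a norm, then $\Psi(g)\ge c\,\mathrm{hub}(|g|)$.*

*Proof.* The first statement follows from Gaussian convolution. The distribution $\partial_v^2N$ is a nonnegative measure. It is nonzero when $N(v)>0$, since otherwise the continuous function $N$ would be affine on $\mathbb Rv$. Its convolution with a positive density is therefore positive.

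For a norm, compactness and $\Psi(0)=0$, $\nabla\Psi(0)=0$ give $\Psi(g)\ge c|g|^2$ on the unit ball. Convexity gives $\Psi(g)\ge c|g|$ outside it. $\blacksquare$

**(a) implies (b).** Almost surely $F(g+\xi)\in\partial N(g+\xi)$, so
$$\langle g,F(g+\xi)\rangle\ge N(g+\xi)-N(\xi).$$
Take expectations and apply Lemma 2.

**(a) implies (c) and the rate.** Let $\eta\le1/2$, and let $k$ be the least positive integer with $\beta^k\le\eta$. Since $F$ is bounded, $|g_{t+1}-g_t|\le C\eta$. Hence $|\Delta_t|\le C\eta$ for $t\ge k$. The vector $\hat M_t$ has a density, so almost surely
$$\langle g_t,F(\hat M_t)\rangle\ge N(\hat M_t)-N(\hat M_t-g_t)\ge N(g_{t-k}+\hat Z_t)-N(\hat Z_t)-C\eta k .$$

Write $\hat Z_t=\nu\beta^kZ_{t-k}+Z'$. Here $Z'$ is independent of $\mathcal F_{t-k}$ and has the law of $\sigma\xi$ for some $\sigma\in(0,1]$. Convexity gives $\sigma\Psi(g/\sigma)\ge\Psi(g)$, so
$$\mathbb E\langle g_t,F(\hat M_t)\rangle\ge\mathbb E\Psi(g_{t-k})-C\eta k .$$
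Now sum the descent inequality $f(w_{t+1})\le f(w_t)-\eta\langle g_t,F(\hat M_t)\rangle+C\eta^2$ over $k\le t<T+k$. As $\eta k$ is bounded, so is $f(w_k)$, and
$$\frac1T\sum_{t<T}\mathbb E\,\mathrm{hub}(|g_t|)\le C\Big(\frac1{\eta T}+\eta\log\frac1\eta\Big).$$
Jensen's inequality gives the stated rate and a zero floor.

**If (a) fails, so do (b) and (c).** If $\langle v,K_\Sigma v\rangle<0$ for some $v$ and $\Sigma$, then (b) fails at $g=sv$ for small $s$, and Claim 2 gives the floor.

Suppose instead that $\langle v,K_\Sigma v\rangle\ge0$ for all $v$ and $\Sigma$. By Claim 1, $\partial_v\langle v,F\rangle\ge0$ as a distribution, for every $v$. Thus $F*\psi$ is monotone for every nonnegative mollifier $\psi$.

Let $\mathcal L$ be the set of Lebesgue points of $F$. It has full measure and is closed under multiplication by nonzero scalars. Shrinking the mollifier gives
$$\langle F(x)-F(y),x-cy\rangle\ge0\qquad(x,y\in\mathcal L,\ c>0),$$
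where we used $F(cy)=F(y)$. Letting $c\to0$ yields
$$\langle x,F(x)\rangle\ge\langle x,F(y)\rangle .\tag{12}$$

Define $N(x)=\sup_{y\in\mathcal L}\langle x,F(y)\rangle$. This is a seminorm because $F$ is bounded and odd. By (12), $F(x)\in\partial N(x)$ on $\mathcal L$, so $F=\nabla N$ almost everywhere.

Since (a) fails, $N(v)=0$ for some $v\ne0$. Then $\langle v,F\rangle=0$ almost everywhere. Condition (b) fails at $g=v$, and on $\frac12\langle v,w\rangle^2$ the gradient almost surely never changes. $\blacksquare$

**Proof of Corollary 1.** Let $\pi$ be the polynomial. If $F$ were a steepest-descent rule, continuity would give (12) at all nonzero matrices. Restrict to diagonal matrices with three positive entries $x_1,x_2,x_3$, all other entries zero, and $|x|=1$. Then $y=x$ maximizes $\sum_ix_i\pi(y_i)$ over such points, and Lagrange's condition gives $\pi'(x_1)=\pi'(x_2)$. This holds for an open set of pairs $(x_1,x_2)$, so $\pi$ is linear, a contradiction. $\blacksquare$

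## E Proof of Theorem 2 (compositions)

Call a centered nondegenerate Gaussian matrix $X\in\mathbb R^{m\times n}$ *balanced* if $\mathbb EXX^\top=nI$ and $\mathbb EX^\top X=mI$.

**Lemma 3.** *If $X$ is balanced, then $L^{1/2}XR^{1/2}$ has the unique KL optimum $L\otimes R$.*

*Proof.* A change of variables in (1) reduces to $L=I$ and $R=I$. Let the inverses of two candidate factors have eigenpairs $(a_i,u_i)$ and $(b_j,v_j)$. The weights $w_{ij}=\mathbb E(u_i^\top Xv_j)^2$ are positive, with row sums $n$ and column sums $m$. Hence
$$\mathcal J=\sum_{i,j}w_{ij}\big(a_ib_j-\log(a_ib_j)\big),$$
which is minimal exactly when every $a_ib_j=1$. $\blacksquare$

We also use the standard derivative of the polar factor. For a full-rank matrix with thin SVD $X=\mathsf U\mathsf D\mathsf V^\top$ and singular values $\sigma_i$,
$$D\mathrm{polar}(X)[Y]=\mathsf U\Omega\mathsf V^\top+(I-\mathsf U\mathsf U^\top)Y\mathsf V\mathsf D^{-1}\mathsf V^\top+\mathsf U\mathsf D^{-1}\mathsf U^\top Y(I-\mathsf V\mathsf V^\top),\tag{13}$$
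where $\Omega_{ij}=(\tilde Y_{ij}-\tilde Y_{ji})/(\sigma_i+\sigma_j)$ and $\tilde Y=\mathsf U^\top Y\mathsf V$. This operator is self-adjoint. For square $X$, its kernel consists of the $Y$ for which $Y\,\mathrm{polar}(X)^\top$ is symmetric.

**Part (i).** The rule $c\,\mathcal P^\top\mathrm{polar}(\mathcal PG)$ is almost everywhere the gradient of the norm $c\|\mathcal PG\|_*$.

Conversely, suppose the rule is steepest descent. By transposing, assume $m\le n$, and put $\mathcal T=\mathcal Q^\top\mathcal P^{-1}$. Inequality (12) and continuity give
$$\langle\mathcal TX,\mathrm{polar}(X)\rangle\ge\langle\mathcal TX,\mathrm{polar}(X')\rangle$$
for all full-rank $X,X'$. Maximizing over $X'$ yields
$$\langle\mathcal TX,\mathrm{polar}(X)\rangle=\|\mathcal TX\|_* .$$

Fix unit vectors $u,v$ and put $Y=\mathcal T(uv^\top)$. Let $O$ have orthonormal rows with $O^\top u=v$. The matrix $X=(uu^\top+\epsilon I)O$ has polar factor $O$ and tends to $uv^\top$ as $\epsilon\to0$. Hence $\langle Y,O\rangle=\|Y\|_*$.

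The same holds with $(2uu^\top-I)O$ in place of $O$. Averaging the two identities gives
$$\langle Y,uv^\top\rangle=\|Y\|_*\ge|Y| .$$
By the equality case of Cauchy–Schwarz, $Y=c(u,v)\,uv^\top$ with $c(u,v)\ge0$.

A subspace consisting entirely of eigenvectors has a single eigenvalue. So $c(u,v)$ is constant in $v$ for fixed $u$, and constant in $u$ for fixed $v$. Thus $\mathcal T=cI$, and $c>0$ by invertibility.

**Part (ii).** For $O\in SO(m)$, put $Z=L^{1/2}OR^{1/2}$ and $O'=\mathrm{polar}(AZB)$. Deforming $A,B,L,R$ to the identity shows that $O\mapsto O'$ is homotopic to the identity of the closed connected orientable manifold $SO(m)$. This map has degree one and is therefore onto.

With $\mathcal D=D\mathrm{polar}(AZB)$, the Jacobian $K$ of the rule at $Z$ satisfies
$$K[Y]=A'\,\mathcal D[AYB]\,B',\qquad K^\top[Y]=A\,\mathcal D[A'YB']\,B .$$
Suppose the quadratic form of $K$ is nonnegative for every $O$. Any $Y$ with $K[Y]=0$ minimizes this form, so $(K+K^\top)[Y]=0$, and hence $K^\top[Y]=0$.

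Apply this to $Y=A^{-1}uu^\top O'B^{-1}$, which lies in the kernel of $K$. We find that
$$A'A^{-1}\,uu^\top\,O'B^{-1}B'O'^\top$$
is symmetric for every $u$. Thus $A'A^{-1}u$ is always parallel to $O'B'B^{-1}O'^\top u$, which forces
$$A'A^{-1}=c\,O'B'B^{-1}O'^\top .$$
Both products of positive-definite matrices have positive eigenvalues. Taking traces shows that $c$ does not depend on $O'$. So $B'B^{-1}$ commutes with all of $SO(m)$. It has a real eigenspace, which must then be the whole space. Hence $B'\propto B$ and $A'\propto A$, contrary to the hypothesis.

Therefore $\langle V,K[V]\rangle<0$ for some $O$ and $V$. Let $\zeta$ be a standard Gaussian matrix and $\gamma$ an independent standard normal. The matrix
$$X=\frac{\gamma O+\delta\zeta}{\sqrt{1/m+\delta^2}}$$
is balanced. By Claim 1 with $\Gamma=L\otimes R$, the noise $L^{1/2}XR^{1/2}$ has $\langle V,K_\Sigma V\rangle<0$ for small $\delta$. Lemma 3 and Claim 2 finish the proof. $\blacksquare$

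## F Proof of Theorem 3 (floor of Pro-KLShampoo)

Put $p=n-r\ge2$.

**Step 1: one correlated pair couples two rows.** Let $X_\tau\in\mathbb R^{m\times p}$ be Gaussian with standard normal entries. The entries are independent, except that entries $(1,1)$ and $(2,2)$ have correlation $\tau\in(-1,1)$. These two entries share neither a row nor a column, so $X_\tau$ is balanced.

Put $\Psi_\tau(Y)=\mathbb E\|Y+X_\tau\|_*$. The response of $\mathrm{polar}$ under $X_\tau$ is the Hessian $J_\tau=\nabla^2\Psi_\tau(0)$. Differentiating the Gaussian density gives
$$\partial_\tau\Psi_\tau=\partial_{11}\partial_{22}\Psi_\tau,$$
where $\partial_{ij}$ is the derivative in $Y_{ij}$.

The function $\Psi_0$ is invariant under orthogonal transformations on both sides. Its quartic Taylor term is thus a symmetric quadratic form in the squared singular values:
$$c_1\mathrm{Tr}\big((YY^\top)^2\big)+c_2|Y|^4 .$$
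This term is nonzero. Indeed, with $\triangle$ the Laplacian, the heat equation and homogeneity give
$$\triangle^2\Psi_0(0)=4\,\frac{d^2}{dt^2}\Big|_{t=1}\mathbb E\|\sqrt t\,X_0\|_*=-\mathbb E\|X_0\|_*\ne0 .$$

Let $E_{ij}$ denote the matrix units. Reading off the coefficients of $Y_{11}Y_{12}Y_{21}Y_{22}$ and $Y_{11}^2Y_{22}^2$ gives
$$\partial_\tau\big|_{0}\langle E_{12},J_\tau E_{21}\rangle=4c_1,\qquad\partial_\tau\big|_{0}\langle E_{11},J_\tau E_{22}\rangle=8c_2 .$$
So there are $\tau\in(0,\varepsilon)$ and matrix units $E$ in row 1 and $E'$ in row 2 with $q:=\langle E,J_\tau E'\rangle\ne0$.

Take $L_0^{-1/2}=\mathrm{Diag}(\lambda,1,\dots,1)$ and $V_\perp=xE+yE'$. Then
$$\langle V_\perp,J_\tau[L_0^{-1/2}V_\perp]\rangle=\lambda\langle E,J_\tau E\rangle x^2+(1+\lambda)q\,xy+\langle E',J_\tau E'\rangle y^2 .\tag{14}$$
The discriminant is positive for large $\lambda$. Fix $\lambda,x,y$ making (14) negative, and set $X=X_\tau$.

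For the last assertion of the theorem, use instead the proof of Theorem 2(ii) with $L=L_0$, $A=L_0^{-1/2}$ and $R=B=A'=B'=I$. It provides a balanced $X$ and a matrix $V_\perp$ with negative response. The remaining steps are the same.

**Step 2: the instance.** Let $S_0=\mathrm{Diag}(2,\dots,r+1)$ and $R_0=\mathrm{Diag}(S_0,I_p)$. With an independent standard Gaussian matrix $\zeta\in\mathbb R^{m\times r}$, set
$$\xi=L_0^{1/2}\,[\zeta,\ X]\,R_0^{1/2},\qquad V=[0,\ V_\perp].$$
The matrix $[\zeta,X]$ is balanced, so Lemma 3 gives (i). For $X=X_\tau$, its covariance has eigenvalues in $[1-\tau,1+\tau]$, which gives (ii).

Let $\Pi$ project onto the last $p$ coordinates. By Step 1, the rule $F(M)=\mathrm{polar}(L_0^{-1/2}M\Pi)$ has $\langle V,K_\Sigma V\rangle<0$. With a frozen state, the linear term of (2) is orthogonal to $V$. So $s_t=\langle V,W_t\rangle$ satisfies Lemma 1 with $e_t=0$.

For exact statistics, define $e_t$ by the recursion in Lemma 1. It remains to check the two bounds on $e_t$.

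**Step 3: exact statistics near the minimum.** At gradient $sV$, the objective is
$$\mathcal J_s=\mathcal J_0+s^2|L^{-1/2}VR^{-1/2}|^2 .$$
As a function of $L\otimes R$ it has compact sublevel sets, since $\Sigma\succ0$. The restricted family is closed in the positive-definite cone, so restricted minimizers exist.

Each restricted minimizer satisfies $\mathcal J_0\le\mathcal J_s(L_0,R_0)=\min\mathcal J_0+Cs^2$. Normalize by $\mathrm{Tr}L=\mathrm{Tr}L_0$, which does not change (2). Compactness and (i) show that all restricted minimizers $(L,\hat R)$ tend to $(L_0,R_0)$ as $s\to0$.

Let $\Phi_L=\mathbb E[G^\top L^{-1}G]$. The restricted family is invariant under orthogonal conjugation of $\hat R$. First-order optimality along these conjugations implies that $\hat R$ commutes with $\Phi_L$.

The first $r$ columns of $G$ are centered and independent of the others, so $\Phi_L$ is block diagonal. It is also close to $mR_0$. For small $s$, it follows that $\Pi$ is a spectral projector of $\Phi_L$, and so $\hat R$ is block diagonal too.

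The first block of $\hat R$ has simple eigenvalues, separated from those of the second block. Since $\mu_\perp$ has multiplicity at least $p\ge2$, we conclude that $P_\perp=\Pi$. In particular $VU=0$, and we may take $U$ to consist of the first $r$ coordinate vectors.

Stationarity in $L$ now reads
$$nL=\mathbb E[G\hat R^{-1}G^\top]=\mathrm{Tr}(S^{-1}S_0)L_0+\mu_\perp^{-1}\big(pL_0+s^2VV^\top\big).$$
Hence $L$ is proportional to $L_1=L_0+\vartheta VV^\top$ for some $0\le\vartheta\le s^2/p$.

By (13), $|D\mathrm{polar}(X)[BX]|\le3|B|$ for every square matrix $B$ and every full-rank $X$. Integrating along the segment from $L_0^{-1/2}$ to $L_1^{-1/2}$ gives
$$|\mathrm{polar}(L^{-1/2}M\Pi)-\mathrm{polar}(L_0^{-1/2}M\Pi)|\le Cs^2$$
whenever the last $p$ columns of $M$ have full rank. This holds almost surely for $M=\hat M_t$. Thus $|e_t|\le C_0s_t^2$ for small $|s_t|$.

**Step 4: moment bounds.** Let $\mathcal P_tM=L_t^{-1/2}M\hat R_t^{-1/2}$. Optimality under rescaling of $L_t$ gives
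$$|\mathcal P_t(s_tV)|^2+\mathrm{Tr}(\mathcal P_t\Sigma\mathcal P_t)=mn .$$
So $\mathcal P_t(s_tV)$ and the operator $\mathcal P_t$ are uniformly bounded. The linear term of (2) equals $\alpha(\mathcal P_t\hat M_t)U_tU_t^\top$. By (9),
$$|e_t|+\eta^{-1}|s_{t+1}-s_t|\le C\big(1+|\Delta_t|+|\hat Z_t|\big).$$
The finite quantity $D_T=\max_{t\le T}\|\Delta_t\|_8$ therefore satisfies $D_T\le C+C\eta(1+D_T)$, again by (9). For small $\eta$ it is bounded uniformly in $T$. Hence $\|e_t\|_8\le C$, and Lemma 1 proves (iii). $\blacksquare$

## G Proof of Theorem 4 (repaired update)

Condition on $\mathcal F_t$, drop the time index, and write $g=\nabla f(W)$.

The polar term of (5) is a subgradient at $G$ of the seminorm $N(G)=\|L^{-1/2}GP_\perp\|_*$. As in Appendix D, its expected inner product with $g$ is at least $\Psi(g)=\Psi(gP_\perp)$.

By Lemma 2, $\partial_v^2\Psi(y)>0$ for every unit $v$ with $v=vP_\perp$. This derivative is jointly continuous in $(L,P_\perp,v,y)$, and these variables range over a compact set when $|y|\le1$. So $\Psi(g)\ge c\,\mathrm{hub}(|gP_\perp|)$, with $c$ independent of the state.

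The linear term has expected inner product at least $c|gU|^2$ with $g$. The whole update direction has second moment at most $C(1+|gU|^2)$. For small $\eta$, smoothness gives
$$\mathbb E[f(W_{t+1})\mid\mathcal F_t]\le f(W_t)-c\eta\big(|gU|^2+\mathrm{hub}(|gP_\perp|)\big)+C\eta^2 .$$
Since $|g|\le2\max(|gU|,|gP_\perp|)$, the bracket is at least $\mathrm{hub}(|g|)/4$. Telescoping yields
$$\frac1T\sum_{t<T}\mathbb E\,\mathrm{hub}(|\nabla f(W_t)|)\le C\Big(\frac1{\eta T}+\eta\Big).$$
Set $\eta=T^{-1/2}$ and apply Jensen's inequality. $\blacksquare$

## H Strongly convex objectives

We use Theorem 1 of Pemantle (1990) in the following form. Let $w_{t+1}=w_t+\eta_t(b(w_t)+\epsilon_t)$, with $\eta_t\asymp t^{-\theta}$ and $\theta\in(1/2,1]$. Then $\mathbb P(w_t\to0)=0$ under these conditions:

- $b$ is infinitely differentiable, $b(0)=0$, and $Db(0)$ has an eigenvalue with positive real part.
- The $\epsilon_t$ are bounded martingale differences.
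- $\mathbb E[\langle u,\epsilon_t\rangle^+\mid\mathcal F_t]\ge c$ for all unit $u$ whenever $w_t$ is near $0$.

**Proposition 1.** *Let $F$ be a rule with $\langle v,K_\Sigma v\rangle<0$ whose values do not lie almost everywhere in a hyperplane. For small $\lambda>0$, run it without momentum, with steps as above, on*
$$f(w)=\tfrac12\langle v,w\rangle^2+\tfrac\lambda2|w|^2 .$$
*Then the iterates converge to the minimizer with probability zero.*

*Proof.* Put $H=vv^\top+\lambda I$ and $b(w)=-\mathbb EF(Hw+\xi)$. Then $b(0)=0$, and $Db(0)=-K_\Sigma H$ has positive trace for small $\lambda$. The martingale differences are bounded because $F$ is.

For each unit $u$, the function $\langle u,F\rangle$ is not almost everywhere constant. So the conditional expectation in the third condition is positive. It is continuous in $(u,w_t)$, and compactness gives a uniform lower bound near $0$. $\blacksquare$

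The proposition also applies to the frozen-state instances of Theorem 3. On this objective, their last $n-r$ columns evolve autonomously under the rule $\mathrm{polar}(L_0^{-1/2}\,\cdot\,)$.
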